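# Stateless zeroth-order acceleration for smooth convex losses of high effective rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeroth-order (ZO) optimizers are chosen for their small memory footprint, but the usual ways of accelerating them require a buffer as large as the model. We show that the curvature of the loss can replace this buffer. Our optimizer, **ImprintZO**, never reads the parameters. It adds seeded Gaussian directions to them, observes the loss, and keeps a polylogarithmic number of bits. We first prove that a smooth loss, convex or not, whose Hessian has effective rank of order $r$ everywhere provides $\Omega(r)$ bits of rewritable memory, at the price of a small relative perturbation of the gradient. We then consider $L$-smooth convex losses on $\mathbb R^d$ whose Hessian trace is at least $\delta Ld$ everywhere. From distance $R$, ImprintZO reaches accuracy $\varepsilon$ with $\tilde O\big(d\,(LR^2/\varepsilon)^{1-c\delta}\big)$ loss evaluations, provided $\delta^2d$ exceeds a logarithmic threshold. This is a polynomial speed-up over random search on a non-quadratic class, with essentially no optimizer state. The constant $c>0$ is absolute but very small, and seeded directions are modeled as independent Gaussian vectors.

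**Keywords:** Zeroth-order optimization; optimizer state; acceleration; effective rank

## 1 Introduction

Once back-propagation is removed, the main memory overhead of training is the optimizer state. MeZO [14] reduces it to a seed and a few scalars. LoZO [10] stores low-rank factors, and KronZO [3] stores two Kronecker factors per layer. The authors of KronZO report that their method loses efficiency at scale, and they suggest a Kronecker-structured momentum as a remedy.

This raises a basic question: does a ZO method need optimizer state in order to accelerate? Let $\kappa=LR^2/\varepsilon$. On smooth convex losses, random search uses $O(d\kappa)$ evaluations. Its accelerated version uses $O(d\sqrt\kappa)$, but keeps a second vector of length $d$ [17]. Long steps accelerate gradient descent without momentum [4, 11], yet a ZO implementation of them still appears to need a buffer. Many directional derivatives must be measured at one point before the parameters move, because even a partial long step overwhelms the gradient being measured.

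That effect is caused by directions of high curvature. We use the same directions to hold the buffer. We present **ImprintZO**, a ZO method that

- stores data as small, exactly removable displacements of the parameters, and reads them back from loss values;
- uses this storage to remove the buffer of any optimizer that works in sequential passes, up to a size proportional to the effective rank of the Hessian (Theorem 2);
- reduces the number of evaluations from $O(d\kappa)$ to $\tilde O(d\kappa^{1-c\delta})$, with $O(\log^2(d\kappa))$ bits of state, on convex losses whose Hessian trace is at least $\delta Ld$ (Theorem 1).

The directions of high curvature are unknown to the method and may change from point to point. We do not obtain acceleration for every smooth convex loss, and we do not reach the exponent $1/2$.

### Related work

Malladi et al. [14] show that the slowdown of MeZO is controlled by the effective rank of the Hessian. They also note that momentum can be recomputed from a log of past scalars, whose length grows with the momentum window. Successive over-relaxation accelerates in place on specially structured quadratics [20]. Known memory–query trade-offs [15, 16] count the iterate as memory and concern the superlinear regime. We know of no earlier method with $o(d)$ state that improves on $d\kappa$ by a power of $\kappa$ on the class studied here.

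Fractal step size schedules are stable on quadratics [1], and recursive schedules accelerate gradient descent on smooth convex functions [4, 21]. Long steps with stochastic gradients are studied in [5, 6, 22]. Our schedule borrows the recursive concatenation of these works. It must tolerate large relative noise and displaced query points, so we analyze it from scratch.

Our storage scheme is related to superposition codes [13] and associative memories [12]. Its use of occupied memory is in the spirit of catalytic computation [9]. We quantize derivatives by unbiased rounding, as in [2].

## 2 Preliminaries

### 2.1 Notation

The loss is $\mathcal L:\mathbb R^d\to\mathbb R$. We write $|\cdot|$ for the Euclidean norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The operator, nuclear and Frobenius norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

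### 2.2 ZO optimization with write-only parameters

The optimizer never reads the parameter vector $\theta$. It has read-only access to a table of independent random bits and independent standard Gaussian vectors, called *probes*. The table idealizes regeneration from a seed. Two operations are available.

- An *update* is $\theta\leftarrow\theta+tZ$, where $Z$ is a probe and $t$ is a number held by the optimizer. Updates are exact.
- A *query* returns $\langle\nabla\mathcal L(\theta),Z\rangle$ with error at most $\zeta$. The error may be any fixed function of $(\theta,Z)$.

The *state* is all writable memory other than $\theta$, counted in bits.

If $\nabla\mathcal L$ is $L$-Lipschitz, a forward difference with step $t$, computed from values accurate to $\zeta'$, has error at most $Lt|Z|^2/2+2\zeta'/t$. A query therefore costs two loss evaluations. We only need inverse-polynomial $\zeta$, so logarithmically many digits suffice.

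A *buffered optimizer* has some registers and a buffer of $m$ words of $w$ bits. The buffer is initially zero and has size $S=mw$. The optimizer works in passes of two kinds.

- In a *query pass*, it makes no update. It overwrites words $1,\dots,m$ in order, and between overwrites it may make queries and read any word.
- In an *update pass*, it makes no query and changes no word. It may read any word and make updates.

## 3 ZO optimization with imprinted state (ImprintZO)

### Storage

Let $\ell=16w$. Use the random table to assign to each word $b\in\{0,1\}^w$ an independent uniform codeword $\chi(b)\in\{\pm\ell^{-1/2}\}^\ell$. To store $b$ at *level* $\Gamma>0$, take a matrix $M\in\mathbb R^{d\times\ell}$ whose columns are fresh probes, and add to $\theta$ the *imprint*

$$
\alpha(\Gamma)\,M\chi(b),\qquad \alpha(\Gamma)=\frac{32\sqrt w\,\Gamma}{\delta rL}. \tag{1}
$$

The constants $L,r,\delta$ are those of Assumption 1 below. Thus $\theta$ is the sum of $m$ imprints and of the *logical iterate* $x$, which accumulates the optimizer's own updates.

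Positive average curvature makes the gradient correlate with each imprint, so the derivatives along the columns of $M$ reveal $b$. Once $b$ is known, its imprint can be subtracted exactly. Reading requires $\Gamma\ge|\nabla\mathcal L(x)|$, while a large $\Gamma$ distorts the optimizer's own queries. Algorithm 1 therefore raises the level before $x$ moves and lowers it afterwards.

Fix $0<\gamma_-\le\gamma_+$. Levels have the form $2^i\gamma_-$ with $i\ge0$, and $\Gamma_+$ is the smallest level that is at least $\gamma_+$.

**Algorithm 1** Running a buffered optimizer without its buffer

```
Read(j):           query the columns of M_j, obtaining y
                   return the word b that maximizes <χ(b), y>
Rewrite(j, b, Γ'): subtract the imprint of Read(j)
                   take a fresh M_j and imprint b at level Γ'
Copy(Γ'):          rewrite words 1,...,m, unchanged, at level Γ'
                   set Γ = Γ'

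1: Start: set Γ = Γ+ and imprint m zero words
2: Before an update pass:
       repeat Copy(min(2Γ, Γ+)) until Γ = Γ+      (at least once)
3: Before a query pass:
       while Γ > γ- and the root mean square of Cw queries
       along fresh probes is at most Γ/4, do Copy(Γ/2)
       report Γ to the optimizer
4: During a pass:
       serve reads by Read and overwrites by Rewrite at level Γ
       apply the optimizer's queries and updates directly to θ
5: End: for j = 1,...,m, subtract the imprint of Read(j)
```

Words are rewritten in order, so two counters locate every $M_j$ in the table. Algorithm 1 and the optimizer use disjoint parts of the table.

### Parameters update

ImprintZO is the following buffered optimizer, run through Algorithm 1. Here $w$ is a multiple of $8$, and each step uses $q=S/8$ probes.

**Algorithm 2** One step of length $h$

```
1: Query pass: for i = 1,...,q, query a fresh probe Z_i, obtaining y_i
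       set k_i = floor(y_i/Γ + U_i), with U_i uniform on [0,1]
       store w/8 of these integers per word, in signed unary
2: Update pass: for i = 1,...,q, add -(hΓ/q) k_i Z_i,
       with Γ the level reported in line 1
```

Signed unary uses $|k_i|+2$ bits for $k_i$.

The step lengths are stated for $L=1/2$ and depend on a noise parameter $\rho\ge1$. Set

$$
\beta=10^{-4},\qquad \beta_0=10^{-8},\qquad \Lambda=2^{26},\qquad n_0=\lceil100\rho/\beta_0^2\rceil .
$$

Let $\vartheta$ be a power of two between $\beta_0/(20\Lambda\sqrt\rho)$ and twice that number. The *duration* of a sequence of steps is the sum of their lengths.

The block $B_0$ consists of $n_0$ steps of length $1/n_0$. For $j\ge1$, with exponents denoting repetition,

$$
B_j=\underbrace{B_0^{\Lambda^j}B_1^{\Lambda^{j-1}}\cdots B_{j-1}^{\Lambda}}_{\text{duration }u_j}\;\;(\vartheta u_j)\;\;B_{j-1}^{\Lambda}\cdots B_1^{\Lambda^{j-1}}B_0^{\Lambda^j}. \tag{2}
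$$

The middle entry is one long step. We write $a_j$ for the duration of $B_j$ and $n_j$ for its number of steps.

## 4 Convergence results

**Assumption 1.** The loss is twice continuously differentiable. There are known constants $L>0$, $r\in[1,d]$ and $\delta\in(0,1]$ such that, for every $\theta$,

$$
\|\nabla^2\mathcal L(\theta)\|_{\rm op}\le L,\qquad \|\nabla^2\mathcal L(\theta)\|_*\le rL,\qquad \operatorname{tr}\nabla^2\mathcal L(\theta)\ge\delta rL .
$$

This is a two-sided, global version of the effective-rank condition in [14]. For $r=d$, the middle inequality follows from the first. The assumption allows arbitrarily poor conditioning.

For example, suppose that $b\le\varphi_i''\le1$. A generalized linear loss $\sum_i\varphi_i((A\theta)_i)$ satisfies Assumption 1 with $r=d$ and $\delta=b\|A\|_F^2/(d\|A\|_{\rm op}^2)$. When $A$ is the incidence matrix of a regular graph, one may take $\delta=b/2$. Adding any twice continuously differentiable convex function with $L$-Lipschitz gradient at most halves $\delta$.

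**Theorem 1 (Stateless acceleration).** *Let $\mathcal L$ be convex and satisfy Assumption 1 with $r=d$. Let $x^*$ be a minimizer, and let a bound $R\ge|\theta_0-x^*|$ be known. Put $\kappa=LR^2/\varepsilon\ge2$. Assume that $\delta^2d\ge C\log(d\kappa)$ and $\zeta\le LR\,(d\kappa)^{-C}$. Then ImprintZO uses $O(\log^2(d\kappa))$ bits of state and*

$$
O\big(d\,\kappa^{1-c\delta}\log(d\kappa)\big)
$$

*queries, and with probability at least $9/10$ it ends with $\mathcal L(\theta)-\mathcal L(x^*)\le\varepsilon$.*

For comparison, take a quadratic with half of its eigenvalues equal to $L$ and half equal to $L/\kappa$. The Gaussian estimator with $q$ probes is mean-square stable with a constant step only if that step is $O(q/(dL))$. Constant-step random search therefore needs order $d\kappa$ queries on this class, already for $\delta=1/2$.

**Corollary 1.** *Suppose in addition that $\mathcal L$ is $\mu$-strongly convex. Let $\kappa=L/\mu$ and $\varepsilon\le1/2$, and replace $d\kappa$ by $d\kappa/\varepsilon$ in the hypotheses and in the state bound. Then $O(d\kappa^{1-c\delta}\log(1/\varepsilon)\log(d\kappa/\varepsilon))$ queries give $|\theta-x^*|\le\varepsilon R$ with probability at least $9/10$.*

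The proof has two ingredients. The first does not require convexity.

**Theorem 2 (Curvature as memory).** *Let Assumption 1 hold, and let $p\in(0,1/2)$ and $\zeta\le\gamma_-/32$. Consider a buffered optimizer that performs at most $N$ passes and operations in total. Suppose that*

$$
w\ge C\log\frac{Nd\gamma_+}{p\gamma_-},\qquad \eta:=256\sqrt{\frac{S}{\delta^2r}}\le\frac1{16}.
$$

*Algorithm 1 uses $O(w^2)$ bits besides the optimizer's registers. It spends $16w$ queries per read and $O(S\log(2\gamma_+/\gamma_-))$ further queries per pass. With probability at least $1-p$, the following hold for as long as $|\nabla\mathcal L(x)|\le\gamma_+$.*

1. *Every word is read correctly, and $\theta=x$ on termination.*
2. *In every query pass, $|\nabla\mathcal L(x)|\le\Gamma\le\max\{8|\nabla\mathcal L(x)|,\gamma_-\}$.*
3. *Every query of the optimizer is made at a point $\theta$ with*
$$
|\nabla\mathcal L(\theta)-\nabla\mathcal L(x)|\le\eta\Gamma,\qquad L|\theta-x|\le\eta\sqrt{d/r}\,\Gamma .
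$$

The capacity depends on the effective rank, with $d$ entering only through the word length. For constant $\delta$ and gradients above the floor $\gamma_-$, storing $S$ bits costs a relative gradient error of order $\sqrt{S/r}$.

The second ingredient shows that schedule (2) tolerates both the estimator's noise and the displaced queries.

**Theorem 3 (Noisy long steps).** *The blocks satisfy $2\Lambda\le a_j/a_{j-1}\le4\Lambda$ and $n_j\le C\rho\,a_j^{1-c/\sqrt\rho}$.*

*Let $\mathcal L$ be convex, with $\frac12$-Lipschitz gradient and a minimizer $x^*$. Let $x_{t+1}=x_t-h_tg_t$ follow $B_j$, adapted to a filtration $(\mathcal F_t)$, with $\|x_0-x^*\|\le R$. Put $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$, $\gamma_t=\gamma_-+\|\nabla\mathcal L(x_t)\|$ and $c_1=\beta_0^2/404$. Suppose that $\|g_t\|^2\le\rho\gamma_t^2/2$ and that*

$$
\mathcal L(y)\ge\mathcal L(x_t)+\langle\bar g_t,y-x_t\rangle-e_t\quad\text{for all }y, \tag{3}
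$$

*where $e_t\ge0$ and $\mathbb Ee_t\le c_1\gamma_t^2$. Then*

$$
\|\nabla\mathcal L(x_{n_j})\|\le\frac{6R}{a_j}+2\gamma_-,\qquad \max_t\|x_t-x^*\|\le2R+a_j\gamma_- . \tag{4}
$$

A buffer of order $\delta^2d$ bits gives $\rho$ of order $\delta^{-2}$, which explains the exponent in Theorem 1. The order $1/\sqrt\rho$ of the gain cannot be improved by another fixed schedule.

**Proposition 1.** *Let $\rho\ge2^{14}$ and $\kappa\ge2$. Suppose that $g_t$ is conditionally unbiased, with conditional second moment exactly $\rho|\nabla\mathcal L(x_t)|^2$. If a fixed sequence of $n$ real steps halves $\mathbb E|x|^2$ on every loss $\lambda|x|^2/2$ with $\lambda\in[1/\kappa,1]$, then $n\ge c\rho\,\kappa^{1-64/\sqrt\rho}$.*

All proofs are in the Appendix.

## 5 Conclusion and future work

High effective rank makes ZO optimization slow, but it also supplies memory. When the Hessian trace of a smooth convex loss is everywhere a constant fraction of $Ld$, this memory suffices for polynomial acceleration with polylogarithmic state. In particular, no lower bound of order $d\kappa$ holds on this class for all methods with a KronZO-sized state.

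### Limitations and future work

The result concerns query complexity, and the method is not a practical optimizer. The constants are extremely conservative. Decoding searches through $2^w$ codewords, which takes polynomial time but no extra queries. The loss is temporarily large while the level is raised, and mini-batch noise is not treated.

Two questions remain open here: whether the trace condition can be removed, and whether the exponent $1/2$ is attainable with polylogarithmic state.

## 6 Appendix

### 6.1 Reading an imprint

**Lemma 1.** *Let Assumption 1 hold. Fix $x\in\mathbb R^d$, $\sigma>0$ and $0<w\le r$. Let $u$ be standard Gaussian, and put $G=\nabla\mathcal L(x+\sigma u)$.*

*(a) With probability at least $1-2e^{-w}$, we have $|G-\nabla\mathcal L(x)|\le4L\sigma\sqrt r$ and $|u|\le4\sqrt d$.*

*(b) If $\lambda>0$ and $\lambda\sigma L\le\delta/2$, then with probability at least $1-e^{-w}$,*
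$$
\langle u,G\rangle\ge\frac{\sigma\delta rL}2-\frac{\lambda|G|^2}2-\frac w\lambda .
$$

**Proof.** Let $H=\nabla^2\mathcal L(x+\sigma u)$, so that $\|H\|_F^2\le L^2r$.

(a) The Gaussian Poincaré inequality gives $\mathbb E|G-\mathbb EG|^2\le\sigma^2L^2r$. By Gaussian concentration [7], except with probability $e^{-w}$,
$$
|G-\mathbb EG|\le L\sigma(\sqrt r+\sqrt{2w}).
$$
Let $\psi(y)=\mathbb E\mathcal L(y+\sigma u)-\mathcal L(y)$. The heat equation and $0\le\operatorname{tr}\nabla^2\mathcal L\le rL$ give $0\le\psi\le\sigma^2rL/2$. Since $\psi$ is nonnegative and its gradient is $2L$-Lipschitz,
$$
|\mathbb EG-\nabla\mathcal L(x)|^2=|\nabla\psi(x)|^2\le4L\psi(x)\le2L^2\sigma^2r .
$$
Adding the two bounds proves the first claim. The second is Gaussian concentration for $|u|$.

(b) We use the Gaussian change of variables, as in [18]. Since $\lambda\sigma L\le1/2$, the map $u\mapsto u+\lambda G$ is a diffeomorphism of $\mathbb R^d$. Hence
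$$
\mathbb E\Big[\det(I+\lambda\sigma H)\exp\big(-\lambda\langle u,G\rangle-\tfrac12\lambda^2|G|^2\big)\Big]=1 .
$$
By Markov's inequality, the integrand is at most $e^w$, except with probability $e^{-w}$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$
\log\det(I+\lambda\sigma H)\ge\lambda\sigma\delta rL-\lambda^2\sigma^2L^2r\ge\lambda\sigma\delta rL/2 .
$$
Take logarithms and divide by $\lambda$. □

**Proof of Theorem 2.** The query counts follow from Algorithm 1. Its state consists of counters and $O(w)$ numbers of $O(w)$ bits.

By Hoeffding's inequality, distinct codewords satisfy $\langle\chi(b),\chi(b')\rangle\le1/2$, except with total probability $4^we^{-\ell/8}\le e^{-w/2}$. Fix such a code.

Consider the *ideal run*, in which Read returns the stored word without making queries. The real run agrees with it until the first incorrect read. It suffices to prove the claims for the ideal run and to show that each of its reads would have succeeded.

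*Step 1: noise in a read.* When $b$ is imprinted with a fresh matrix $M$, the vector $u=M\chi(b)$ is standard Gaussian and independent of the past. Given the past, $M^\perp=M-u\chi(b)^\top$ is independent of $u$. The ideal run depends on $M$ only through $u$.

Conditionally on the whole ideal run, each $M^\perp\chi(b')$ is therefore a centered Gaussian vector with covariance at most $I$. At any given read, except with probability $2^we^{-2w}$,

$$
\langle M^\perp\chi(b'),\nabla\mathcal L(\theta)\rangle\le2\sqrt w\,|\nabla\mathcal L(\theta)|\quad\text{for all }b'. \tag{5}
$$

*Step 2: the points visited.* Call the $m$ imprints written in one sweep a *generation*. Fix a generation. Condition on the history before it is written and on the optimizer's entire part of the random table. Its vectors $u_1,\dots,u_m$ and the vectors $u'_1,\dots,u'_m$ of the next generation are then independent standard Gaussians.

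From the completion of this generation until its removal, every query is made at a point

$$
\theta=x+\sigma'\sum_{i\le j}u_i'+\sigma\sum_{i>j}u_i,\qquad0\le j\le m. \tag{6}
$$

Here $\sigma$ is fixed by the conditioning and $\sigma'\in\{0,\sigma/2,\sigma,2\sigma\}$. The value $0$ covers the final erasure.

Moreover, $x$ belongs to a set of at most $N+1$ points fixed by the conditioning. Indeed, a generation written in a query pass is replaced before $x$ moves, by line 2 of Algorithm 1. Any other generation may be followed by an update pass. That pass makes no queries, so it is determined by the words, the registers and the optimizer's part of the table.

For each configuration (6), let $\Gamma$ be the smaller of its two levels, or the old level if $\sigma'=0$. The total displacement $\theta-x$ is Gaussian, with standard deviation at most $2\alpha(\Gamma)\sqrt m$ per coordinate. Lemma 1(a) gives

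$$
|\nabla\mathcal L(\theta)-\nabla\mathcal L(x)|\le\eta\Gamma,\qquad L|\theta-x|\le\eta\sqrt{d/r}\,\Gamma . \tag{7}
$$

For each vector $u$ present in (6), condition on the other vectors and apply Lemma 1(b) with $\lambda=\sqrt w/\Gamma$. Its hypothesis holds because $2\lambda\alpha(\Gamma)L=64w/(\delta r)\le\delta/2$. We obtain

$$
\langle u,\nabla\mathcal L(\theta)\rangle\ge15\sqrt w\,\Gamma-\frac{\sqrt w}{2\Gamma}|\nabla\mathcal L(\theta)|^2 . \tag{8}
$$

Finally, except with probability $e^{-w}$, the exact root mean square in a test of line 3 is within ten percent of $|\nabla\mathcal L(\theta)|$. Query errors change it by at most $\zeta$.

The number of events considered so far is polynomial in $N$, $m$ and $\log(2\gamma_+/\gamma_-)$. By the choice of $w$, they all hold with probability at least $1-p$.

*Step 3: the levels.* We show by induction that every level in use is at least $|\nabla\mathcal L(x)|$. This holds at the top level, which is the only level at which $x$ moves. Doubling preserves it.

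If a test leads to halving, then (7) gives
$$
|\nabla\mathcal L(x)|\le\frac{\Gamma/4+\Gamma/32}{0.9}+\frac\Gamma{16}<\frac\Gamma2 ,
$$
so halving preserves it too. If a test stops the halving, then
$$
|\nabla\mathcal L(x)|\ge\frac{\Gamma/4-\Gamma/32}{1.1}-\frac\Gamma{16}>\frac\Gamma8 .
$$
Together with (7), this proves claims 2 and 3.

*Step 4: decoding.* At every read, $G=\nabla\mathcal L(\theta)$ has norm at most $2\Gamma$. Thus (8) gives $\langle u,G\rangle\ge13\sqrt w\,\Gamma$. The answers form the vector
$$
y=\chi(b)\langle u,G\rangle+(M^\perp)^\top G+\xi,\qquad|\xi|\le\sqrt\ell\,\zeta .
$$
For $b'\ne b$, code separation and (5) give
$$
\langle\chi(b)-\chi(b'),y\rangle\ge\tfrac{13}2\sqrt w\,\Gamma-4\sqrt w\,\Gamma-8\sqrt w\,\zeta>0 .
$$
So every read is correct, and every imprint is removed exactly. □

### 6.2 A last-iterate inequality

We now work under the hypotheses of Theorem 3. Put $v_t=\rho h_t^2\gamma_t^2$. Every step in (2) has length at least $1/n_0$, so the choice of $c_1$ gives

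$$
h_t^2\|g_t\|^2+2h_t\mathbb Ee_t\le v_t . \tag{9}
$$

Let $\tau_k=\sum_{t<k}h_t$. For a set $I$ of steps preceding $k$, define

$$
\Phi_k(I)=5\int_1^\infty\Bigg(\sum_{t\in I:\ 1+\tau_k-\tau_{t+1}\le s}v_t\Bigg)^{1/2}\frac{ds}{s^2}.
$$

This quantity is subadditive in $I$ and nonincreasing in $k$. Write $v(I)=\sum_{t\in I}v_t$. If $I$ is an interval of duration $a$ that ends a time $T$ before $\tau_k$, then

$$
\frac{5\sqrt{v(I)}}{1+T+a}\le\Phi_k(I)\le\frac{5\sqrt{v(I)}}{1+T}. \tag{10}
$$

The next lemma is a noisy, discrete analogue of the smoothing estimate for gradient flows [8]. Its proof uses earlier iterates as comparators, as in [19].

**Lemma 2.** *For every $k$,*
$$
\gamma_k\le\gamma_-+\frac{5R}{1+\tau_k}+\Phi_k(\{0,\dots,k-1\}).
$$

**Proof.** For the analysis only, replace step $k$ by an exact gradient step with $h_k=1$ and $e_k=0$. Call the resulting point $z$. For $t\le k$, set
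$$
A_t=\sum_{i=t}^kh_i,\qquad \Delta_t=\mathbb E[\mathcal L(x_t)-\mathcal L(z)],\qquad D_t=\|x_t-z\|,
$$
$$
W_t=2\sum_{i=t}^kh_i\Delta_i,\qquad b_t^2=\sum_{i=t}^k\big(h_i^2\|g_i\|^2+2h_i\mathbb Ee_i\big),\qquad b_t\ge 0.
$$
Expand $|x_{i+1}-x_t|^2$, apply (3) with $y=x_t$, and sum over $i\ge t$. This gives

$$
2A_t\Delta_t\ge W_t+D_t^2-b_t^2 . \tag{11}
$$

Next apply (3) with $y=z$. Since $\mathbb E\langle\bar g_i,g_j\rangle=\mathbb E\langle\bar g_i,\bar g_j\rangle$ for $j\ge i$,
$$
W_t\le\Big\|\sum_{i=t}^kh_i\bar g_i\Big\|^2+\sum_{i=t}^k\big(h_i^2\|\bar g_i\|^2+2h_i\mathbb Ee_i\big).
$$
Let $V=\sum_{i=t}^kh_i^2\|g_i-\bar g_i\|^2$. The first norm is at most $D_t+\sqrt V$, and the last sum equals $b_t^2-V$. Hence

$$
W_t\le(D_t+b_t)^2 . \tag{12}
$$

Put $\omega_t=\max\{W_t,b_t^2\}^{1/2}$. Fix $t<k$, let $s=h_t/A_t$, and note that $W_{t+1}=W_t-2sA_t\Delta_t$.

If $W_t\ge b_t^2$, then (11) and (12) give $A_t\Delta_t\ge\omega_t(\omega_t-b_t)$. Therefore
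$$
W_{t+1}\le\big(\omega_t-s(\omega_t-b_t)\big)^2 .
$$
If $W_t<b_t^2$, then (11) gives $W_{t+1}\le(1-s)W_t+sb_t^2\le b_t^2$.

Since $b_{t+1}\le b_t$, both cases yield $\omega_{t+1}\le(1-s)\omega_t+sb_t$. Equivalently,

$$
\frac{\omega_{t+1}}{A_{t+1}}\le\frac{\omega_t}{A_t}+b_t\Big(\frac1{A_{t+1}}-\frac1{A_t}\Big). \tag{13}
$$

Using $x^*$ as the comparator gives $W_0\le R^2+b_0^2$, so $\omega_0\le R+b_0$. At the other end, $A_k=1$, and the descent lemma gives $\omega_k\ge\sqrt{3/2}\,\|\nabla\mathcal L(x_k)\|$. By (9),
$$
b_t\le\|\nabla\mathcal L(x_k)\|+\Big(\sum_{t\le i<k}v_i\Big)^{1/2}.
$$
Now sum (13). The weights of the $b_t$, including the weight $1/A_0$ that comes from $\omega_0$, add up to one. We obtain
$$
\big(\sqrt{3/2}-1\big)\|\nabla\mathcal L(x_k)\|\le\frac R{1+\tau_k}+\frac15\Phi_k(\{0,\dots,k-1\}).
$$
The claim follows because $\sqrt{3/2}-1>1/5$. □

### 6.3 Analysis of the schedule

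By (2), we have $a_0=1$, $u_1=\Lambda$, $a_j=(2+\vartheta)u_j$ and $u_{j+1}=\Lambda(u_j+a_j)$. Solving this recursion, and counting steps in the same way, gives

$$
a_j=(2+\vartheta)\Lambda^j(3+\vartheta)^{j-1},\qquad n_j\le n_0(3\Lambda)^j\qquad(j\ge1). \tag{14}
$$

These formulas imply the first sentence of Theorem 3.

Call a block of duration $a$ *$\beta'$-quiet* if the following holds for all $G,D\ge0$. Whenever nonnegative numbers $\gamma_k$ satisfy, at each of its steps,

$$
\gamma_k\le G+\frac D{1+\tau_k}+\Phi_k(\text{earlier steps of the block}), \tag{15}
$$

the value of $\Phi(\text{block})$ at its end is at most $\beta'(G+D/a)$. Times are measured from the start of the block. This is a deterministic property of the step lengths.

**Lemma 3.** *Put $\beta_i=\beta$ for $i\ge1$. Then $B_i$ is $\beta_i$-quiet for every $i\ge0$.*

**Proof.** In $B_0$ we have
$$
\Phi_k\le5\sqrt{\rho/n_0}\,\max_{t<k}\gamma_t\le\tfrac12\beta_0\max_{t<k}\gamma_t .
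$$
By (15), every $\gamma_k$ is at most $2(G+D)$, and the claim follows.

Now let $j\ge1$, assume the claim for all $i<j$, and suppose that (15) holds on $B_j$. Write $\Psi(\tau)=G+D/(1+\tau)$.

Call the copies of $B_i$ displayed in (2) *pieces of type $i$*, and attach the long step to the piece that follows it. The long step has length $h\le2\Lambda\vartheta a_{j-1}$, so $5\sqrt\rho\,h\le\beta_0a_{j-1}$. In particular, a piece of type $i$ has duration in $[a_i,2a_i]$.

We prove by induction along the block that, at each boundary between pieces, at time $\tau$,

$$
\Phi(\text{all earlier steps})\le\Psi(\tau). \tag{16}
$$

*One piece.* Suppose that (16) holds at the start $\tau$ of a piece of type $i$. By subadditivity and monotonicity of $\Phi$, its copy of $B_i$ satisfies (15) with $G'=2\Psi(\tau)$ and $D'=0$. If the piece contains the long step, the same holds with $D'=2\beta_0a_i\Psi(\tau)$, which bounds the contribution of that step. Quietness of $B_i$ and (10) give, at the end of the piece,

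$$
\Phi(\text{piece})\le6\beta_i\Psi(\tau),\qquad5\sqrt{v(\text{piece})}\le18\beta_ia_i\Psi(\tau). \tag{17}
$$

*Runs.* Group the pieces into *runs*, one for each power displayed in (2). Split the first run further into runs of $1,1,2,4,\dots,\Lambda^j/2$ pieces. Since $2\Lambda\le a_i/a_{i-1}\le4\Lambda$, a run of $n$ pieces of type $i$ has two properties:

- its starting time $\tau$ satisfies $1+\tau\ge na_i/4$;
- the next run, if there is one, lasts at least $na_i/4$.

By the first property, its ending time $\tau'$ satisfies $1+\tau'\le9(1+\tau)$. So $\Psi$ varies by a factor of at most $9$ within a run.

*Recent runs.* Consider an initial segment of a run of type $i$ that starts at time $\tau$, and evaluate $\Phi$ at the end of the segment. Its last piece contributes at most $6\beta_i\Psi(\tau)$. The other pieces end at least $a_i,2a_i,\dots$ earlier. By (17), the whole segment contributes at most

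$$
6\beta_i\Psi(\tau)+18\beta_ia_i\Psi(\tau)\int_{a_i}^\infty\sqrt{\frac s{a_i}}\,\frac{ds}{s^2}=42\beta_i\Psi(\tau). \tag{18}
$$

This bound remains valid at all later times.

*Older runs.* Suppose that a complete run separates a run of $n$ pieces of type $i$ from the current time $T$. Then both $1+\tau$ and $1+T-\tau'$ are at least $na_i/4$. The larger of the two is at least $(1+T)/10$. By (10) and (17), the older run contributes at most

$$
\frac{18\beta_i\sqrt n\,a_i\Psi(\tau)}{1+T-\tau'}\le\frac{720\beta_i}{\sqrt n}\Psi(T). \tag{19}
$$

The sum of $n^{-1/2}$ is at most $6$ over runs of type $0$, and at most $4/\sqrt\Lambda$ over all other runs.

*Conclusion.* Apply (18) to the last two runs and (19) to the rest. At the next boundary $T$,
$$
\Phi\le\Big(2\cdot42\cdot81\,\beta+4320\beta_0+\frac{2880\beta}{\sqrt\Lambda}\Big)\Psi(T)\le\Psi(T).
$$
This proves (16).

At the end of $B_j$, the last run is complete and has type $0$. Thus (19) applies to every other run, and
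$$
\Phi\le\Big(42\cdot9\,\beta_0+4320\beta_0+\frac{2880\beta}{\sqrt\Lambda}\Big)\Psi(a_j)\le\beta\Big(G+\frac D{a_j}\Big).\qquad\square
$$

**Proof of Theorem 3.** Lemma 2 gives (15) with $G=\gamma_-$ and $D=5R$. By Lemma 3, $\Phi(B_j)\le\beta(\gamma_-+5R/a_j)$ at the end of the block. Applying Lemma 2 there gives the first bound in (4).

By (10), $\sqrt{v(B_j)}\le R+a_j\gamma_-$. Inequality (3) with $y=x^*$ and (9) give $\|x_t-x^*\|^2\le R^2+v(B_j)$. This proves the second bound. □

### 6.4 Convergence of ImprintZO

**Proof of Theorem 1.** Rescale so that $L=1/2$ and $R=1$. Then $\varepsilon=1/(2\kappa)$.

*Parameters.* Let $j$ be the first index with $a_j\ge1000\kappa$, so that $a_j=O(\kappa)$. Set $\gamma_-=1/a_j$ and $\gamma_+=(d\kappa)^C$. Let $w$ be a sufficiently large multiple of $\log(d\kappa)$, divisible by $8$.

Choose $m=\lfloor c_2\delta^2d/w\rfloor\ge1$. The absolute constant $c_2$ is taken so small that $\eta\le1/16$ and $64\eta^2\le c_1$. Run $B_j$ with $\rho=1500d/q$. Then $\rho=\Theta(\delta^{-2})$ and $\rho S=O(d)$.

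*Cost.* By Theorems 2 and 3, the number of queries is
$$
O\big(n_jS\log(d\kappa)\big)=O\big(d\kappa^{1-c\delta}\log(d\kappa)\big).
$$
The position in recursion (2) is described by $O(j)$ counters of $O(j)$ bits. The step lengths are rationals of $O(w^2)$ bits. The state therefore has $O(w^2)$ bits.

*A reference process.* Define a second run of Algorithm 2 with the same probes $Z_i$ and variables $U_i$, but with exact derivatives and words of unlimited length. It uses the levels and query points of the real run for as long as the two runs agree and the conclusions of Theorem 2 hold. This condition is decided before the next probe is drawn.

After a violation, the reference process queries at its own logical iterate. It keeps its level for the rest of the current step if that level satisfied claim 2. Otherwise, and in later steps, it uses $\Gamma=\max\{|\nabla\mathcal L(x)|,\gamma_-\}$. It thus always satisfies claims 2 and 3 of Theorem 2.

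We check the hypotheses of Theorem 3 for this process. Fix a step, and let $\mathcal F_t$ contain the past and its level $\Gamma$. Let $\theta_i$ be its query points. Rounding is unbiased, so given everything before probe $i$, the vector $\Gamma k_iZ_i$ has mean $\nabla\mathcal L(\theta_i)$. Its second moment is at most
$$
(d+2)|\nabla\mathcal L(\theta_i)|^2+d\Gamma^2/4\le4d\Gamma^2 .
$$
Split $g_t=(\Gamma/q)\sum_ik_iZ_i$ into the average of these means and a martingale. Since $\mathbb E\Gamma^2\le64\gamma_t^2$ and $q\le d$,
$$
\|g_t\|^2\le\Big(2\big(\tfrac{17}{16}\big)^2+\frac{8d}q\Big)\mathbb E\Gamma^2\le\frac{\rho\gamma_t^2}2 .
$$
Convexity at $\theta_i$ and smoothness give, for all $y$,
$$
\mathcal L(y)\ge\mathcal L(x_t)+\langle\nabla\mathcal L(\theta_i),y-x_t\rangle-\tfrac L2|\theta_i-x_t|^2 .
$$
Average over $i$ and condition on $\mathcal F_t$. This yields (3) with $e_t=\eta^2\Gamma^2$, and $\mathbb Ee_t\le c_1\gamma_t^2$.

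By (4), convexity and the Cauchy–Schwarz inequality, the expected final gap of the reference process is at most $24/a_j\le\varepsilon/20$. Its gap exceeds $\varepsilon$ with probability at most $1/20$.

*Coupling.* The two runs agree unless one of four events occurs.

1. The exceptional event of Theorem 2 occurs. We take $p=1/100$.
2. A rounded integer differs between the runs. With $U_i$ truncated to $w$ bits in the real run, this has probability $O(\zeta/\gamma_-+2^{-w})$ per probe, and there are $O(d\kappa)$ probes.
3. A word overflows. We have $|k_i|\le\frac{17}{16}|\xi_i|+1$ for independent standard normal variables $\xi_i$. Overflow requires the average of $w/8$ of the $|\xi_i|$ to exceed $4$. This has probability at most $e^{-w/2}$ per word.
4. The gradient at the logical iterate exceeds $\gamma_+$. By (4), Markov's inequality and a union bound, with probability at least $0.99$ all distances $|x_t-x^*|$, integers $|k_i|$ and norms $|Z_i|$ in the reference process are at most $(d\kappa)^{O(1)}$. The same then holds for the levels and for all partial updates.

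With suitable absolute constants, these events have total probability at most $1/20$. Outside them, Algorithm 1 ends with $\theta$ equal to the reference iterate. □

**Proof of Corollary 1.** Rescale to $L=1/2$. Take the first $j$ with $a_j\ge12/\mu$, and set $\gamma_-=\mu\varepsilon R/40$. Repeat $B_j$ a total of $\lceil\log_2(10/\varepsilon)\rceil$ times.

Let $R_i$ be the root mean square distance of the reference process to $x^*$ after $i$ blocks. Strong convexity and (4) give $R_{i+1}\le R_i/2+2\gamma_-/\mu$. The final value is therefore at most $\varepsilon R/5$. Markov's inequality and the coupling above finish the proof. □

### 6.5 Limits of fixed schedules

**Proof of Proposition 1.** One step multiplies $\mathbb E|x|^2$ by $e^{F(h\lambda)}$, where $F(t)=\log(1-2t+\rho t^2)$. Put $\nu=8/\sqrt\rho$ and $v=\min\{\sqrt\rho\,|t|,1\}$. Then
$$
F(t)\ge\log(1+\rho t^2)+\log\Big(1-\frac{2|t|}{1+\rho t^2}\Big)\ge\frac{v^2-\nu v}2 .
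$$

Let $s=8\nu\le1/2$, $J=\lfloor\log_2\kappa\rfloor$ and $\lambda_i=2^{-i}$ for $0\le i\le J$. Define weights $\pi_i$ by
$$
\sum_{i\ge k}\pi_i\lambda_i=\lambda_k^s\qquad(0\le k\le J),
$$
and then add $1$ to $\pi_0$. They satisfy $\pi_k\ge\frac s2\lambda_k^{s-1}$ and $\pi_J=\lambda_J^{s-1}$.

Fix a step $h$, and put $z=\sqrt\rho\,|h|$ and $v_i=\min\{z\lambda_i,1\}$. We claim that
$$
\sum_i\pi_i(v_i^2-\nu v_i)\ge-\nu^2 .
$$
If $z<1$, the sum is at least $z^2-2\nu z\ge-\nu^2$. Otherwise, let $k$ be the last index with $z\lambda_k\ge1$. Earlier terms are nonnegative, and term $k$ is at least $\frac s4\lambda_k^{s-1}$. The later terms, if any, add up to at least $-\nu z\lambda_{k+1}^s\ge-2\nu\lambda_k^{s-1}$. Since $s=8\nu$, the sum is nonnegative, and the claim holds.

It follows that $\sum_i\pi_iF(h\lambda_i)\ge-32/\rho$ for every real $h$. Summing over a schedule that halves $\mathbb E|x|^2$ at every $\lambda_i$ gives
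$$
32n/\rho\ge\pi_J\log2\ge(\kappa/2)^{1-s}\log 2 .\qquad\square
$$

## References

[1] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. In ICML, 2021. arXiv:2103.01338.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In NeurIPS, 2017.

[3] N. Allaire, S. Le Digabel, D. Orban, and V. Partovi Nia. Zeroth-order Kronecker optimization for pretraining language models. Les Cahiers du GERAD G–2025–44, 2025.

[4] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. Mathematical Programming, 2025.

[5] L. Bai, Y. Zeng, and B. Zhou. Generalization of silver stepsize schedule to stochastic optimization, 2025. arXiv:2511.21917.

[6] L. Bai and B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization, 2026. arXiv:2608.15035.

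[7] S. Boucheron, G. Lugosi, and P. Massart. Concentration Inequalities. Oxford University Press, 2013.

[8] H. Brezis. Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, 1973.

[9] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: Catalytic space. In STOC, 2014.

[10] Y. Chen, Y. Zhang, L. Cao, K. Yuan, and Z. Wen. Enhancing zeroth-order fine-tuning for language models with low-rank structures, 2024. arXiv:2410.07698.

[11] B. Grimmer. Provably faster gradient descent via long steps. SIAM Journal on Optimization, 34(3), 2024.

[12] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. Proceedings of the National Academy of Sciences, 79(8), 1982.

[13] A. Joseph and A. R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Transactions on Information Theory, 58(5), 2012.

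[14] S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. In NeurIPS, 2023. arXiv:2305.17333.

[15] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In COLT, 2022.

[16] M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory, 2026. arXiv:2607.24827.

[17] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. Foundations of Computational Mathematics, 17(2):527–566, 2017.

[18] R. Ramer. On nonlinear transformations of Gaussian measures. Journal of Functional Analysis, 15, 1974.

[19] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In ICML, 2013.

[20] D. Young. Iterative methods for solving partial difference equations of elliptic type. Transactions of the American Mathematical Society, 76, 1954.

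[21] Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules, 2024. arXiv:2410.12395.

[22] A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization, 2026. arXiv:2612.38556.
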